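# Shuffling the Sample: A Short Analysis of Conditional Random Sampling for Sparse Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the comparison, due to Li, Church, and Hastie, between Conditional Random Sampling (CRS) and normal random projections for inner products of 0/1 vectors, when neither method uses marginal information. If the last column of the CRS sample is discarded, the estimator is unbiased, and sketches of size $k\ge3$ have no more variance than $k-2$ projections. The proof counts pairs of sampled columns and takes a few lines.

For the original estimator, with sketches of size $k\ge5$ against $k$ projections, we prove the comparison up to a factor $1+O(k^{-1/2})$, and we show that it fails if this factor is omitted. This form follows from a variance formula, with a uniform error term, that holds for arbitrary real data. Both proofs rest on one fact: reordering the retained columns does not change where sampling stops.

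## 1. Introduction

We give a short, self-contained proof of the main theoretical claim about Conditional Random Sampling (Li, Church, and Hastie, 2006; LCH below). CRS permutes the $D$ columns of a sparse matrix at random and stores the first $k$ non-zero entries of each row. Two rows are then compared on the first $D_s$ columns, where both are completely known.

Suppose two 0/1 rows have $f_1$ and $f_2$ non-zeros and inner product $a$. LCH compare their margin-free estimator $\hat a_{MF}$ with the estimator $\hat a_{NRP}$ based on $k$ normal random projections, and obtain

$$
\frac{\operatorname{Var}(\hat a_{MF})}{\operatorname{Var}(\hat a_{NRP})}\approx\frac{\max(f_1,f_2)}{f_1f_2+a^2}\left(a-\frac{a^2}{D}\right)\le1. \tag{1}
$$

Their derivation treats the $D_s$ columns as a uniform sample with replacement, given $D_s$, and then approximates $E(D/D_s)$. However, the last of these columns is always non-zero in some row. Consequently $\hat a_{MF}$ can be biased, and the ratio in (1) can exceed 1 (Appendix B). We prove the claim in two forms.

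- **The original form.** For $k\ge5$, the left side of (1) equals the middle expression times $1-k/\max(f_1,f_2)+O(k^{-1/2})$, uniformly over non-zero rows with $\max(f_1,f_2)\ge k$. The negative term is the gain from sampling without replacement. The underlying variance formula also covers $l_1$, $l_2$, and multi-way statistics of real data.
- **An exact form.** For $k\ge3$, discarding the last column gives an unbiased estimator with variance at most $f_1f_2/(k-2)$. This is at most the variance from $k-2$ projections.

Discarding the last observation is a classical device (Haldane, 1945). Pathak (1976) justified it by sufficiency for sampling under a cost budget, and our Lemma 1 is that argument applied to sketches. Li, Church, and Hastie (2008) adopted the device for CRS. They described the earlier argument as heuristic, treated the number of non-zeros in one row rigorously, and gave an approximate variance for other statistics.

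The closest rigorous analyses replace the permutation by independent uniform hash values. Cohen and Kaplan (2009) prove unbiasedness with a leave-one-out threshold and zero covariance with a leave-two-out threshold. They then show that their estimator dominates the one based on a single sketch of the union. Combined with the variance for a single sketch (Beyer et al., 2007; Daliri et al., 2024a), this gives the hashed analogue of our exact bound. Dasgupta et al. (2016) and Ting (2017) extend the threshold method, and Daliri et al. (2024b) use it to compare weighted sampling with linear sketches.

For the exact bound, our contribution is the proof. One count of pairs replaces the auxiliary thresholds, the covariance calculation, the comparison with the union sketch, and the separate single-sketch variance. It also works directly with the finite permutation that CRS uses. We have not found a previous proof of the original form, with the constant $\max(f_1,f_2)$. The margin-based estimators and the experiments of LCH are separate results and are not treated here.

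Section 2 describes the sample and proves the two lemmas we use. Section 3 recalls the variance of random projections. Section 4 derives the variance of CRS, Section 5 makes the comparison in 0/1 data, and Section 6 concludes. A reader who wants only the exact form can go directly from Section 2.1 to Section 5.

## 2. The Sampling Procedure

Fix rows $u_1,\dots,u_m\in\mathbb R^D$; the pairwise case is $m=2$. Row $i$ has $f_i$ non-zeros and sketch size $k_i\ge3$. Let $J_1,\dots,J_D$ be the columns in uniformly random order, and let $N_i(t)$ count the non-zeros of row $i$ among $J_1,\dots,J_t$.

The sketch of row $i$ holds its first $k_i$ non-zeros. Call it *full* if $f_i\ge k_i$, and in that case let $Z_i$ be the position of its last entry. A sketch that is not full holds the whole row and imposes no cutoff. If no sketch is full, every statistic can be computed exactly, so **we assume that at least one sketch is full**. Define

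$$
D_s=\min_{i\text{ full}}Z_i,\qquad T=D_s-1=\max\{t\le D: N_i(t)<k_i\text{ for all }i\}. \tag{2}
$$

The sketches determine all $m$ rows on the first $D_s$ columns. We write

$$
S=\{J_1,\dots,J_T\},\qquad Y=\frac DT,\qquad k=\min_ik_i,\qquad \lambda=\max_i\frac{f_i}{k_i}\ge1,
$$

and call $S$ the *sample*. Note that $D\ge D_s\ge k$, so $T\ge2$. Constants in $O(\cdot)$ depend only on $m$.

### 2.1 In What Sense Is the Sample Random?

In the following example, $k_1=k_2=3$, $D_s=6$, and $T=5$.

| Position | 1 | 2 | 3 | 4 | 5 | **6** | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $u_1$ | 0 | 1 | 0 | 1 | 0 | **0** | 1 | 0 | 1 | 0 |
| $u_2$ | 1 | 1 | 0 | 0 | 0 | **1** | 0 | 1 | 0 | 1 |

Exchanging columns 3 and 6 changes $T$. Reordering the first five columns does not.

**Lemma 1.** *Given $S$, the list $J_1,\dots,J_T$ is a uniformly random ordering of $S$.*

*Proof.* For a set $s$ of $t$ columns, the event $S=s$ says three things: the first $t$ columns form $s$; the set $s$ fills no sketch; and $s\cup\{J_{t+1}\}$ fills some sketch. None of these depends on the order of the first $t$ columns. ∎

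Given $S$, the column $J_1$ is therefore uniform in $S$, and $(J_1,J_2)$ is a uniform ordered pair of distinct elements of $S$. Unconditionally, they are a uniform column and a uniform pair from the whole matrix. Computing $Eg(J_1)$ and $Eh(J_1,J_2)$ in both ways gives, for any functions $g$ and $h$,

$$
E\Big[Y\sum_{j\in S}g(j)\Big]=\sum_jg(j),\qquad
E\Big[\frac{D(D-1)}{T(T-1)}\sum_{\substack{j,l\in S\\ j\ne l}}h(j,l)\Big]=\sum_{j\ne l}h(j,l). \tag{3}
$$

Since $D/T\le(D-1)/(T-1)$, every set $P$ of ordered pairs of distinct columns satisfies

$$
E\big[Y^2\,|P\cap(S\times S)|\big]\le|P|. \tag{4}
$$

### 2.2 The Effective Sample Size

The variance formula will require the mean of $Y$ given the first two columns.

**Lemma 2.** *If $k\ge5$, then for any distinct columns $p,q$,*

$$
\max_i\frac{f_i}{k_i+1}\le E(Y\mid J_1=p,\ J_2=q)\le\Big(1+\frac m{\sqrt{k-4}}\Big)\max_i\frac{f_i}{k_i-3}. \tag{5}
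$$

*In particular, this conditional mean is $\lambda(1+O(k^{-1/2}))$, uniformly in $p,q$.*

*Proof.* We first bound the unconditional mean, for any sketch sizes that are at least 3. In this step we allow the case that no sketch is full, where the last expression in (2) gives $T=D$.

Let $Y_i$ be the value of $Y$ when row $i$ is sketched alone, so that $Y=\max_iY_i$. If sketch $i$ is not full, then $Y_i=1$. Otherwise its sample contains exactly $k_i-1$ non-zeros. Applying (3) to the non-zeros and (4) to pairs of non-zeros gives

$$
EY_i=\frac{f_i}{k_i-1},\qquad EY_i^2\le\frac{f_i(f_i-1)}{(k_i-1)(k_i-2)}. \tag{6}
$$

In both cases $\mu_i=EY_i=\max\{1,f_i/(k_i-1)\}$ and $\operatorname{Var}(Y_i)\le\mu_i^2/(k-2)$. Since $Y\le\max_i\mu_i+\sum_i|Y_i-\mu_i|$, we obtain

$$
\max_i\mu_i\le EY\le\Big(1+\frac m{\sqrt{k-2}}\Big)\max_i\mu_i. \tag{7}
$$

Now take a uniform ordering and move $p,q$ to the front, keeping the other columns in order. The result is uniform among orderings that start with $p,q$. The old and new prefixes of length $t$ share at least $t-2$ columns, so each $N_i(t)$ changes by at most 2. By (2), the new $T$ lies between the old values of $T$ for sketch sizes $k_i-2$ and $k_i+2$. Applying (7) with those sizes proves (5). ∎

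## 3. A Brief Review of Random Projections

Let $a=u_1^Tu_2$. With $r$ projections, $\hat a_{NRP}$ is the average of $r$ independent copies of $xy$, where $x=u_1^Tz$, $y=u_2^Tz$, and $z$ is a standard normal vector. We have $E(xy)=a$, and the Gaussian fourth-moment formula gives $E(x^2y^2)=\|u_1\|^2\|u_2\|^2+2a^2$. In 0/1 data, the variance of $\hat a_{NRP}$ is thus

$$
V_{NRP}(r)=\frac{f_1f_2+a^2}{r}. \tag{8}
$$

## 4. Estimators and Their Variances

Let $g_j$ be any real function of the $m$ entries in column $j$. Put

$$
G=\sum_jg_j,\qquad Q=\sum_j\Big(g_j-\frac GD\Big)^2=\sum_jg_j^2-\frac{G^2}D,\qquad X_t=g_{J_t}.
$$

The estimator without the last column and the original estimator of LCH are, respectively,

$$
\hat G=\frac DT\sum_{t=1}^TX_t,\qquad \hat G_{MF}=\frac D{D_s}\sum_{t=1}^{D_s}X_t.
$$

**Theorem 1.** *The estimator $\hat G$ is unbiased. If $k\ge5$, then the squared bias of $\hat G_{MF}$ is $O(\lambda Q/k)$, and both $\operatorname{Var}(\hat G)$ and $\operatorname{Var}(\hat G_{MF})$ are of the form*

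$$
Q\Big(\lambda-1+O\big(\lambda/\sqrt k\big)\Big). \tag{9}
$$

Take $g_j=u_{1,j}u_{2,j}$, $(u_{1,j}-u_{2,j})^2$, or $|u_{1,j}-u_{2,j}|$, with equal sketch sizes. Then $\lambda Q$ is the approximate variance in equation (15), (16), or (17) of LCH. The term $-1$ is the finite population correction that their analysis with replacement omits.

### 4.1 Proof Without the Last Column

Unbiasedness is the first identity in (3). Expanding the square and using Lemma 1,

$$
\hat G^2=D^2E\Big[\frac{X_1^2}T+\Big(1-\frac1T\Big)X_1X_2\,\Big|\,S\Big]
=D^2E\Big[X_1X_2+\frac{(X_1-X_2)^2}{2T}\,\Big|\,S\Big].
$$

The same expansion over all $D$ columns gives

$$
G^2=D^2E\Big[X_1X_2+\frac{(X_1-X_2)^2}{2D}\Big].
$$

Taking the expectation of the first line and subtracting the second yields

$$
\operatorname{Var}(\hat G)=\frac D2\,E\big[(X_1-X_2)^2\,(Y-1)\big]. \tag{10}
$$

This expresses the variance through pairwise differences, in the manner of Sen (1953) and Yates and Grundy (1953).

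Condition on $J_1,J_2$ in (10) and apply Lemma 2. Since $D\ge k$, we have

$$
\frac D2E(X_1-X_2)^2=\frac{D}{D-1}\,Q=Q\,(1+O(1/k)),
$$

and (9) follows for $\hat G$.

### 4.2 Restoring the Last Column

Adding a constant to every $g_j$ shifts $G$ and both estimators equally, so assume $G=0$ and $Q=\sum_jg_j^2$. Let

$$
\Delta=\hat G_{MF}-\hat G=\frac{DX_{D_s}-\hat G}{D_s}.
$$

We have $D_s\ge k$, and $D_s=Z_i$ for some full sketch $i$. Since $D/Z_i\le Y_i$,

$$
\Delta^2\le\frac{2\hat G^2}{k^2}+2\sum_{i\text{ full}}Y_i^2X_{Z_i}^2.
$$

Condition on the set of positions occupied by the non-zeros of row $i$. This fixes $Y_i$ and leaves $J_{Z_i}$ uniform among those $f_i$ columns. By (6),

$$
E\big(Y_i^2X_{Z_i}^2\big)\le E(Y_i^2)\,\frac Q{f_i}=O(\lambda Q/k).
$$

Section 4.1 gives $E\hat G^2=O(\lambda Q)$, so $E\Delta^2=O(\lambda Q/k)$. This bounds the squared bias of $\hat G_{MF}$. It also shows that the standard deviations of the two estimators differ by $O(\sqrt{\lambda Q/k})$. Both are $O(\sqrt{\lambda Q})$, so the variances differ by $O(\lambda Q/\sqrt k)$. ∎

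## 5. Comparison With Random Projections in 0/1 Data

Let $u_1,u_2$ be non-zero 0/1 rows with $k_1=k_2=k$, and let $g_j=u_{1,j}u_{2,j}$. Write $\hat a$ and $\hat a_{MF}$ for the two estimators of $a$. Put $F=\max(f_1,f_2)$, so that our standing assumption reads $F\ge k$. The union of the two supports has size $f=f_1+f_2-a$.

**Theorem 2.**

*(a) If $k\ge3$, then $E\hat a=a$ and*

$$
\operatorname{Var}(\hat a)\le\frac{a(f-k+1)}{k-2}\le\frac{f_1f_2}{k-2}\le V_{NRP}(k-2). \tag{11}
$$

*(b) If $k\ge5$, then*

$$
\frac{\operatorname{Var}(\hat a_{MF})}{V_{NRP}(k)}=\Big(1-\frac kF+O(k^{-1/2})\Big)\frac{F}{f_1f_2+a^2}\Big(a-\frac{a^2}D\Big)\le1+O(k^{-1/2}). \tag{12}
$$

*The same holds for the mean squared error of $\hat a_{MF}$ and for the variance of $\hat a$.*

*Proof.* (a) Let $I$ and $U$ be the intersection and union of the supports. Put $s=|S\cap I|$ and $n=|S\cap U|$, so that $\hat a=Ys$. By (3), $E\hat a=a$. One sketch is a single entry short of being filled by $S$, so $n\ge k-1$. Hence

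$$
s^2\le s(s-1)+\frac{s(n-1)}{k-2}.
$$

Here $s(s-1)$ and $s(n-1)$ count the sampled ordered pairs of distinct columns in $I\times I$ and in $I\times U$. Multiply by $Y^2$ and apply (4):

$$
E\hat a^2\le a(a-1)+\frac{a(f-1)}{k-2}.
$$

Subtracting $a^2$ gives the first inequality in (11). The second follows from $af=f_1f_2-(f_1-a)(f_2-a)\le f_1f_2$, and the third from (8).

(b) Apply Theorem 1 with $\lambda=F/k$ and $Q=a-a^2/D$, and divide by (8). The final inequality holds because $a\le\min(f_1,f_2)$, so $Fa\le f_1f_2$. ∎

Appendix B shows that the first bound in (11) is attained in a limit. It also shows that, for $\hat a$, the two extra sketch entries are necessary in the worst case.

## 6. Conclusion

The CRS sample need not be uniform given its size. Once its last column is removed, however, its internal order is uniform, and this is enough. For 0/1 data, counting pairs then gives an exact comparison with normal random projections, at a cost of two sketch entries. The same symmetry gives the variance identity (10). From it follow the approximate variances of the margin-free estimators of LCH and their comparison (1), with a uniform error term for sketch sizes of at least 5.

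## Appendix A. The Means of $D/D_s$ and $D_s/D$

The theorems do not use these two means, but the approximations that LCH give for them follow quickly. Since $(1-1/k)Y\le D/D_s\le Y$, inequality (7) gives

$$
E(D/D_s)=\lambda\,(1+O(k^{-1/2})).
$$

Next, take a row $i$ with $f_i/k_i=\lambda$. Each of its zeros precedes its $k_i$th non-zero with probability $k_i/(f_i+1)$, so

$$
ED_s\le EZ_i=\frac{k_i(D+1)}{f_i+1}\le\frac D\lambda.
$$

Jensen's inequality gives $E(D_s/D)\ge1/E(D/D_s)$. Hence $E(D_s/D)=\lambda^{-1}(1+O(k^{-1/2}))$.

## Appendix B. An Example With Nested Supports

Take 0/1 rows with $k_1=k_2=k\ge3$. Let the support of $u_2$ lie inside that of $u_1$, with $a=f_2\ge k$ and $f=f_1$. Then $D_s=Z_1$.

Let $H_r$ count the non-zeros of $u_2$ among the first $r$ non-zero columns of $u_1$. This variable is hypergeometric and independent of $Z_1$, and

$$
EH_r=\frac{ra}f,\qquad EH_r^2=\frac{ra}f+\frac{r(r-1)a(a-1)}{f(f-1)}.
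$$

The estimators are $\hat a=YH_{k-1}$ and $\hat a_{MF}=(D/Z_1)H_k$.

Let $D\to\infty$ with $f,a,k$ fixed. Both $Y$ and $D/Z_1$ converge in distribution to $1/B$, where $B\sim\operatorname{Beta}(k,f-k+1)$. The first two moments of $1/B$ are exactly the right sides of (6). Thus Fatou's lemma, together with (6) and $D/Z_1\le Y$, shows that the first two moments of both variables converge to those of $1/B$. It follows that

$$
\operatorname{Var}(\hat a)\to\frac{a(f-k+1)}{k-2},\qquad
E\hat a_{MF}\to\frac{ka}{k-1},\qquad
E\hat a_{MF}^2\to\frac{ka(f-1)}{(k-1)(k-2)}+\frac{ka(a-1)}{k-2}.
$$

The first limit is the first bound in (11). The second shows that $\hat a_{MF}$ is biased.

Now let $f\to\infty$. Since $V_{NRP}(r)=a(f+a)/r$, the iterated limits are

$$
\frac{\operatorname{Var}(\hat a)}{V_{NRP}(k-1)}\to\frac{k-1}{k-2}>1,\qquad
\frac{\operatorname{Var}(\hat a_{MF})}{V_{NRP}(k)}\to\frac{k^2}{(k-1)(k-2)}>1.
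$$

Therefore $V_{NRP}(k-2)$ cannot be replaced by $V_{NRP}(k-1)$ in (11), and the variance ratio in (1) exceeds 1 on some data for every $k\ge3$.
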